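# HOW ACCURATE CAN A WRONG STATIONARY POINT BE IN RANDOM GRAPH MATCHING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph matching pipelines often end with Frank–Wolfe iterations on a nonconvex doubly stochastic relaxation, which are only guaranteed to approach stationary points. We ask how much of the true matching a stationary point can contain without being the true matching, and give a sharp answer for dense correlated Erdős–Rényi graphs. Let $\rho$ be the edge correlation and let $\lambda=\rho^2n/\log n$ exceed the recovery threshold $4$. The largest overlap of a wrong stationary point is asymptotically the positive root of
$$\lambda\theta^2+4\theta=6 .$$
This is $82.3\%$ of the vertices at the threshold, and $\sqrt{6n\log n}/\rho$ vertices at constant correlation. Local maxima occur at all smaller overlaps, inside traps that no step-size rule can leave. We also determine the highest stationary value at each overlap, and hence the exact objective gap below which stationarity implies recovery.

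## 1 INTRODUCTION

To align two graphs with adjacency matrices $A$ and $B$, one maximizes
$$\mathcal Z(X)=\langle X,AXB\rangle \tag{1}$$
over permutation matrices. A standard heuristic enlarges the domain to the set $\mathcal B_n$ of doubly stochastic matrices and applies the Frank–Wolfe method (Vogelstein et al., 2015). The LiDP framework (Anonymous, 2027) does so from a degree-profile warm start. Its authors show that accumulation points are stationary. Assuming a separation condition, they also show that a stationary point of nearly optimal value is the ground truth.

That guarantee says nothing about the accuracy of the other stationary points. Can the method stall with 99% of the vertices correct, or with 1%? The question is delicate for two reasons. Stationary points may be fractional, so a union bound over permutations does not exclude them. Conversely, a wrong local maximum must resist every reassignment at once, although each vertex that moves to its true partner strengthens the pull on all the others. We obtain two results.

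1. **The exact overlap frontier.** The overlaps of wrong stationary points asymptotically fill $[0,\theta_*]$, where $\lambda\theta_*^2+4\theta_*=6$. This holds at every correlation from the recovery threshold up to isomorphic graphs.
2. **The exact objective gap.** We compute the highest stationary value at each overlap. This gives the optimal form of the LiDP recovery guarantee, without a separation assumption. It also gives a recovery test that does not require knowing $\rho$, with optimal constant $\sqrt{14/3}$.

## 2 RELATED WORK

**Relaxations and Refinement.** Lyzinski et al. (2016) proved that the ground truth is the global maximizer of (1) over $\mathcal B_n$ at sufficiently high constant correlation. Convex relaxations behave differently; see Massoulié et al. (2026). Besides Anonymous (2027), the closest results are refinement guarantees that hold for all starting points at once. Fang et al. (2018) prove one for Frank–Wolfe from permutations with at most $cn/\log n$ errors. Araya et al. (2024) and Mao et al. (2023) allow a small constant fraction of errors for related iterations, in Gaussian and sparse models respectively. At constant correlation, Theorem 1 excludes wrong stationary points until all but $\sqrt{6n\log n}/\rho$ vertices are in error, and shows that this is optimal. The scale $\sqrt{n\log n}$ also arises for seeds chosen independently of the graphs (Yu et al., 2021).

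**Thresholds and Landscapes.** The recovery threshold $\lambda=4$ is due to Wu et al. (2022). The maximal alignment of independent graphs was studied by Du et al. (2025). For spiked tensors, critical points of given overlap and value have been studied by the Kac–Rice formula (Ben Arous et al., 2019; Ros et al., 2019). We know of no earlier determination of the overlap frontier for graph matching.

**Techniques.** We use planting (Achlioptas & Coja-Oghlan, 2008), a truncated moment bound in the spirit of Wu et al. (2023), and the sequential coupling of Marton (1986). Improving a partial solution by planting in fresh randomness is inspired by the proof of the spread lemma of Mossel et al. (2022).

## 3 PRELIMINARY

### 3.1 Erdős–Rényi Graph Model

**Definition 1 (Correlated model $\mathcal G(n,q,s)$).** *The matrices $A,B$ are symmetric with zero diagonal. The pairs $(A_{ij},B_{ij})$, $i<j$, are independent, have $\mathrm{Bern}(q)$ marginals, and satisfy $\mathbb P(B_{ij}=1\mid A_{ij}=1)=s$.*

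The vertices are labelled so that the ground truth is $I$. We fix $q\in(0,1)$, let $s$ depend on $n$, and put
$$\rho=\frac{s-q}{1-q}\in(0,1],\qquad \lambda=\frac{\rho^2n}{\log n}.$$
"With high probability" means with probability tending to one.

### 3.2 Stationary Points and Refinement

A matrix $X\in\mathcal B_n$ is *stationary* if $\langle AXB,X'-X\rangle\le0$ for all $X'\in\mathcal B_n$. It is *wrong* if $X\ne I$. With $J$ the all-ones matrix, its overlap and normalized value are
$$\operatorname{ov}(X)=\frac{\operatorname{Tr}X}{n},\qquad \mathcal V(X)=\frac{\mathcal Z(X)-\mathcal Z(J/n)}{q(1-q)\,n\sqrt{n\log n}} .$$
A refinement step is
$$X\leftarrow X+\alpha(\tilde P-X),\qquad \tilde P\in\arg\max_{X'\in\mathcal B_n}\langle X',AXB\rangle,\quad \alpha\in[0,1]. \tag{2}$$
Taking $\alpha=1$ gives the clean-up of Ding et al. (2021). Exact line search gives the second stage of LiDP.

## 4 THE FRONTIER OF WRONG STATIONARY POINTS

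### 4.1 Overlap

Let
$$\theta_*=\theta_*(\lambda)=\frac{\sqrt{4+6\lambda}-2}{\lambda}.$$

**Theorem 1 (Overlap frontier).** *Assume $\liminf\lambda>2$, and fix $\varepsilon>0$ and $r\in(0,1)$. With high probability:*

*(a) Every $X\in\mathcal B_n$ with $(1+\varepsilon)\theta_*\le\operatorname{ov}(X)\le1-\varepsilon$ satisfies $\langle AXB,I-X\rangle>0$, and so is not stationary. If $\liminf\lambda>4$, this holds whenever $(1+\varepsilon)\theta_*\le\operatorname{ov}(X)<1$.*

*(b) There is a convex set $\mathcal U\subset\mathcal B_n$ on which $|\operatorname{ov}(X)-r\theta_*|\le\varepsilon\theta_*$, and which no step (2) can leave. It contains a permutation matrix and a local maximum of $\mathcal Z$ over $\mathcal B_n$.*

| $\lambda$ | $2$ | $4$ | $16$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\theta_*$ | $1$ | $(\sqrt7-1)/2\approx0.823$ | $1/2$ | $0.226$ | $\sim\sqrt{6/\lambda}$ |

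A band of forbidden overlaps is therefore present for every $\lambda>2$, before recovery is possible. For $\lambda>4$, each accumulation point of LiDP's second stage is the ground truth or has overlap at most $(1+o(1))\theta_*$, whatever the warm start.

### 4.2 Objective Value

For $0\le\theta\le1$ and $0\le\kappa\le\sqrt{6-4\theta}$, define
$$e(\theta,\kappa)=\begin{cases}2\sqrt{1+\theta},&\kappa\le 2/\sqrt{1+\theta},\\[4pt] \dfrac{4\kappa+\sqrt{8(1-\theta)(1+2\theta)(6-4\theta-\kappa^2)}}{6-4\theta},&\text{otherwise.}\end{cases}$$
For $0\le\theta\le\theta_*$, set
$$\mathcal E_\lambda(\theta)=\sqrt\lambda\,\theta^2+(1-\theta)\,e(\theta,\sqrt\lambda\,\theta),\qquad \mathcal E^*_\lambda=\max_{[0,\theta_*]}\mathcal E_\lambda .$$

**Theorem 2 (Value frontier).** *In the setting of Theorem 1, with high probability:*

*(a) Every stationary $X$ with $\operatorname{ov}(X)\le1-\varepsilon$ has $\mathcal V(X)\le\mathcal E_\lambda(\min\{\operatorname{ov}(X),\theta_*\})+\varepsilon$.*

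*(b) The local maximum in Theorem 1(b) can be chosen with value at least $\mathcal E_\lambda(r\theta_*)-\varepsilon$.*

**Corollary 1 (Exact gap).** *Assume $\liminf\lambda>4$ and let $\gamma=q(s-q)$. With high probability,*
$$\min_{X\ne I\ \mathrm{stationary}}\big(\mathcal Z(I)-\mathcal Z(X)\big)=(1+o(1))\Big(1-\frac{\mathcal E^*_\lambda}{\sqrt\lambda}\Big)\gamma n^2 .$$
*Moreover, for fixed $\varepsilon>0$, every stationary point with $\mathcal V(X)\ge\sqrt{14/3}+\varepsilon$ equals $I$. No smaller constant works at $\lambda=722/21$.*

The conditional guarantee of Anonymous (2027, Corollary 1) allows a gap of $\gamma^2n^2/128$. The exact gap is $(1-o(1))\gamma n^2$ whenever $\lambda\to\infty$.

### 4.3 Outline of the Proofs

For the upper bounds (Appendix B), we round the entries of $X$ independently. The outcome need not be a matching, but a union bound over such outcomes costs asymptotically no more than one over matchings.

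For the lower bounds (Appendix C), we first find a permutation that is stable apart from $o(n)$ vertices. This is not enough when only about $\sqrt{n\log n}$ vertices are correct. We therefore plant a correction in a reserved set of edges, and hide it behind a random permutation of a set of helper vertices. The correction is hidden so well that removing it disturbs only $o(\sqrt{n\log n})$ vertices.

## 5 CONCLUSION

We determined the largest overlap and the highest value of wrong stationary points for dense correlated Erdős–Rényi graphs. The results concern the relaxed matrix before rounding. The construction of the traps is not efficient, and we do not claim that degree-profile warm starts fall into them. It remains open whether line search succeeds from every start above $\theta_*$, since a trajectory may lose overlap on the way. The frontier for sparse graphs is also open.

## A DEFINITIONS AND PROBABILISTIC TOOLS

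### A.1 Notation

Put $t=\sqrt{\log n/n}$, so that $tn=\sqrt{n\log n}$ and $\rho=t\sqrt\lambda$. Define
$$a=\frac{A-qJ}{\sqrt{q(1-q)}},\qquad b=\frac{B-qJ}{\sqrt{q(1-q)}},\qquad \beta(X,X')=\langle X,aX'b\rangle .$$
The bilinear form $\beta$ is symmetric. For $X,X'\in\mathcal B_n$, the difference $\langle X,AX'B\rangle-q(1-q)\beta(X,X')$ does not depend on $X,X'$. We may therefore work with $\beta$. Since $\beta(J/n,J/n)$ is bounded in probability, $\mathcal V(X)=\beta(X,X)/(tn^2)+o(1)$.

An *arc* is an ordered pair $x=(i,l)$. Its transpose is $x^\top=(l,i)$, and it is a *loop* if $i=l$. We identify arc sets with 0/1 matrices, and a permutation $\pi$ with its arcs $(i,\pi(i))$. For $x=(i,l)$ and $y=(j,h)$, let
$$\xi_{xy}=a_{ij}b_{lh}-\rho\,\mathbf 1\{x,y\text{ are both loops}\}.$$
A *form* is a sum $S=\sum f_{xy}\xi_{xy}$ over unordered pairs of distinct arcs, with coefficients $O(1)$, that uses $O(\log n)$ arcs at each vertex. With $\nu=\operatorname{Var}(a_{12}b_{12})$, define
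$$\Gamma(S,S')=\sum_{\text{not both loops}}\big(f_{xy}f'_{xy}+\rho^2f_{xy}f'_{x^\top y^\top}\big)+\nu\sum_{\text{both loops}}f_{xy}f'_{xy}.$$
This is positive semidefinite. We write $\Gamma(S)=\Gamma(S,S)$.

A *standard array* is a pair of symmetric matrices $(a,b)$ with bounded entries and constant diagonals, such that the pairs $(a_{ij},b_{ij})$, $i<j$, are i.i.d., finitely supported and centered, with unit variances and correlation $\rho$. Lemmas 1 and 2 hold for any standard array.

### A.2 Three Lemmas

**Lemma 1.** *If every term of a form $S$ contains an arc from a given set of $u$ arcs, then*
$$\log\mathbb Ee^{tS}=\tfrac12t^2\Gamma(S)+O(un^{-1/3}).$$
*In particular, the error is always $o(n)$.*

*Proof.* Call $x,y$ close if an endpoint of $x$ and an endpoint of $y$ are equal or are joined by an arc used in $S$. There are $O(u\log^2n)$ close terms, and deleting them changes both sides within the stated error.

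Each remaining term is centered. It involves two distinct vertex pairs, or one if both arcs are loops. Two such terms are uncorrelated unless they involve the same vertex pairs. Since the arcs are not close, the terms are then equal or are transposes, and distinct transposes have covariance $\rho^2$. Thus the variance is given by $\Gamma$.

We use the following result (Féray et al., 2016, Chapter 9). If $N$ variables bounded by $K$ have a dependency graph of maximum degree $D$, then the $j$-th cumulant of their sum is at most $2^{j-1}j^{j-2}N(D+1)^{j-1}K^j$ in absolute value. Here $N=O(un\log n)$ and $D=O(\log^2n)$. The cumulant series converges at $t$, and its terms of order at least three sum to $O(ND^2t^3)=O(un^{-1/3})$. □

**Lemma 2.** *With high probability, $|\beta(Y,Y')-\rho\operatorname{Tr}Y\operatorname{Tr}Y'|$ is at most*

*(i) $Cn^{3/2}$, for all diagonal $Y,Y'$ with entries in $[0,1]$;*

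*(ii) $Cu'\sqrt{(u+1)\log n}$, for all real $0\le u\le u'$ and all doubly substochastic $Y,Y'$ whose entries sum to at most $u$ and $u'$ respectively.*

*Proof.* Take integers $1\le u\le u'\le n$ and partial permutation matrices of sizes at most $u,u'$. Then $\beta(Y,Y')$ has at most $uu'$ bounded terms, each vertex pair occurs in at most four of them, and the mean is $\rho\operatorname{Tr}Y\operatorname{Tr}Y'+O(u)$. By McDiarmid's inequality, a deviation $z$ has probability at most $2e^{-cz^2/(uu')}$. Take a union bound over $4^n$ choices for (i), and over $(n^2+1)^{2u'}$ choices for (ii).

The doubly substochastic matrices of total mass at most an integer $u$ form an integral flow polytope, so the bounds extend by convexity. For real $u,u'$, round up, first rescaling $Y'$ if $u'<1$. □

**Lemma 3.** *Let $\mathbb P$ be a product measure on a finite space, with coordinates indexed by vertex pairs. Let $\mathbb Q$ have a positive density $L$ such that changing one coordinate changes $\log L$ by $O(t)$. There is a coupling in which the number $N_i$ of disagreeing pairs at vertex $i$ satisfies $\max_iN_i=O(tn)$ with probability at least $1-n^{-2}$, and, for each fixed $\varepsilon>0$,*
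$$\mathbb E\,\#\{i:N_i>\varepsilon tn\}\le\frac{9\,\mathrm{KL}(\mathbb Q\|\mathbb P)}{\varepsilon^2\log n}+o(1).$$

*Proof.* Reveal the coordinates in order, coupling the conditional laws optimally. The conditional disagreement probabilities satisfy $p_{ij}=O(t)$. Pinsker's inequality and the chain rule give $\mathbb E\sum_{i<j}p_{ij}^2\le\mathrm{KL}/2$. For $M_i=\sum_jp_{ij}$, Cauchy–Schwarz then gives $\mathbb E\sum_iM_i^2\le n\,\mathrm{KL}$.

Successive conditioning shows that $\mathbb Ee^{N_i-2M_i}\le1$. Hence $N_i\le2M_i+3\log n$ for all $i$, with probability at least $1-n^{-2}$. It remains to count the indices with $M_i>\varepsilon tn/3$. □

Under such a coupling of two arrays, the $(i,l)$ entry of $aPb$ changes by $O(N_i+N_l)$, for every permutation matrix $P$.

### A.3 A Planar Optimization Problem

For $\mathbf c\in\mathbb R^3$ and $\theta\in[0,1]$, define the Euclidean seminorm
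$$\|\mathbf c\|^2=\tfrac14(1-\theta)c_1^2+\tfrac12\theta c_2^2+\tfrac12(1-\theta)c_3^2 .$$
Let $\mathbf v=(4,4,0)$ and $\mathbf g=(4,2,2)$. In the associated inner product,
$$\|\mathbf v\|^2=4(1+\theta),\qquad\|\mathbf g\|^2=6-4\theta,\qquad\langle\mathbf v,\mathbf g\rangle=4 .$$
Their Gram determinant is $8(1-\theta)(1+2\theta)$. For $\theta<1$, plane geometry gives
$$e(\theta,\kappa)=\max\{\langle\mathbf v,\mathbf c\rangle:\|\mathbf c\|\le1,\ \langle\mathbf g,\mathbf c\rangle\ge\kappa\}=\inf_{\zeta\ge0}\big(\|\mathbf v+\zeta\mathbf g\|-\zeta\kappa\big). \tag{3}$$
Indeed, $\mathbf c^*=\mathbf v/\|\mathbf v\|$ is a maximizer if it is feasible. Otherwise the maximum is attained at the unit vector $\mathbf c^*$ in the cone spanned by $\mathbf v,\mathbf g$ with $\langle\mathbf g,\mathbf c^*\rangle=\kappa$.

## B PROOF OF THE UPPER BOUNDS

Split $X\in\mathcal B_n$ into its diagonal part $D$ and off-diagonal part $Y$. Let $\theta=\operatorname{ov}(X)$ and
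$$\ell_X(\mathbf c)=\frac{\frac12c_1\beta(Y,Y)+c_2\beta(Y,D)-c_3\beta(Y,I-D)}{tn^2}.$$

**Proposition 1.** *With high probability, uniformly over $X\in\mathcal B_n$ and over $\mathbf c$ in any fixed bounded set,*
$$\ell_X(\mathbf c)\le(1-\theta)(1+\|\mathbf c\|^2)+o(1).$$

*Proof.* **Step 1: arc sets.** Let $M$ be a set of at most $2n$ non-loop arcs, with at most $\log n$ in each row and column. Let $F$ be a set of loops. Define the form $T(M,F)$ to have coefficient

- $c_1$ on pairs within $M$;
- $c_2$ between $M$ and $F$;
- $-c_3$ between $M$ and the other loops.

Let $V(M,F)$ be the sum of its squared coefficients. We claim that, uniformly,
$$tT(M,F)\le\tfrac12t^2V(M,F)+|M|\log n+O(n). \tag{4}$$

Put $M_0=M\cap M^\top$, $S_1=\frac12T(M_0,F)$ and $S_2=T(M,F)-S_1$. Only the terms of $T(M_0,F)$ have their transposes present. Therefore
$$\Gamma(S_1)=\tfrac14(1+\rho^2)V(M_0,F),\qquad \Gamma(S_2)=V(M,F)-V(M_0,F)+\Gamma(S_1),$$
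so $\Gamma(S_1)+\Gamma(S_2)\le V(M,F)$.

There are at most $n^ue^{O(n)}$ choices of $F$ and of an arc set supported on $u\le2n$ unordered pairs. By Lemma 1, Markov's inequality and a union bound,
$$tS_j\le\tfrac12t^2\Gamma(S_j)+u_j\log n+O(n),\qquad u_1=|M_0|/2,\quad u_2=|M|-|M_0|/2 .$$
A polynomial-size net makes this uniform in $\mathbf c$. Adding the two inequalities gives (4).

**Step 2: rounding.** Fix the graphs. Independently, put each non-loop arc $x$ in $M$, and each loop $x$ in $F$, with probability $X_x$. The mean of $T(M,F)$ is $tn^2\ell_X(\mathbf c)+O(n)$.

Except with probability $O(n^{-10})$, the degree condition holds, $|M|=(1-\theta)n+O(n^{2/3})$ and $|F|=\theta n+O(n^{2/3})$. Since $|T|=O(n^4)$ always, some such outcome has $T(M,F)\ge tn^2\ell_X(\mathbf c)-O(n)$. For this outcome, $\frac12V(M,F)=((1-\theta)\|\mathbf c\|^2+o(1))n^2$. Divide (4) by $t^2n^2=n\log n$. □

**Proof of Theorems 1(a) and 2(a).** Let $\kappa=\sqrt\lambda\,\theta$. Expanding $X=D+Y$ and using Lemma 2(i),
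$$\frac{\beta(X,X-I)}{tn^2}=\tfrac12\ell_X(\mathbf g)-(1-\theta)\kappa+o(1),\qquad \mathcal V(X)=\kappa\theta+\tfrac12\ell_X(\mathbf v)+o(1). \tag{5}$$
For $\mathbf w=\mathbf g$ or $\mathbf w=\mathbf v+\zeta\mathbf g$, with $\zeta\ge0$ fixed, Proposition 1 applied to $\mathbf w/\|\mathbf w\|$ gives
$$\tfrac12\ell_X(\mathbf w)\le(1-\theta)\|\mathbf w\|+o(1). \tag{6}$$

If $(1+\varepsilon)\theta_*\le\theta\le1-\varepsilon$, then $\kappa\ge(1+\varepsilon)\sqrt{6-4\theta_*}\ge\|\mathbf g\|+\varepsilon$. By (5) and (6), $\beta(X,X-I)<0$. This is the first assertion of Theorem 1(a).

If $X$ is stationary, then (5) gives $\frac12\ell_X(\mathbf g)\ge(1-\theta)\kappa-o(1)$. Hence, for each fixed $\zeta\ge0$,
$$\mathcal V(X)\le\kappa\theta+(1-\theta)\big(\|\mathbf v+\zeta\mathbf g\|-\zeta\kappa\big)+o(1).$$
Any sequence of stationary points with $\theta\le1-\varepsilon$ has $\theta\le(1+o(1))\theta_*$. Along a subsequence, $(\theta,\kappa)$ therefore converges to a point in the domain of $e$. Formula (3) and the continuity of $e$ now give Theorem 2(a).

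It remains to treat a neighborhood of $I$ when $\liminf\lambda>4$. Fix a small $\varepsilon_0>0$. We claim that every permutation matrix $Q$ moving $u$ vertices satisfies
$$\beta(I,Q-I)\le-\big(\sqrt\lambda-2-2\varepsilon_0-C\rho\big)\,u\,tn. \tag{7}$$
For $u\le\varepsilon_0n$, the left side is $-\rho un+S+O(u)$, where every term of the form $S$ contains one of $2u$ arcs, and
$$\Gamma(S)\le(1+\rho^2)un+\nu(un+u^2)\le(2+\varepsilon_0+C\rho)un .$$
Here we used $\nu\le\mathbb Ea_{12}^2b_{12}^2=1+O(\rho)$. By Lemma 1 and a union bound over at most $n^u$ permutations for each $u$,
$$tS\le\tfrac12t^2\Gamma(S)+(1+\varepsilon_0)u\log n,$$
which gives (7). For $u>\varepsilon_0n$, Proposition 1 with $\mathbf c=(0,1,-1)$ and Lemma 2(i) give the stronger bound $-(\sqrt\lambda-\frac32-o(1))u\,tn$.

Let $m=n-\operatorname{Tr}X\in(0,\varepsilon_0n]$. Average (7) over a Birkhoff decomposition of $X$, and bound $\beta(X-I,X-I)$ by Lemma 2(ii). Since $\rho=o(\sqrt\lambda)$,
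$$\frac{\beta(X,X-I)}{m\,tn}\le-(1-\varepsilon_0-o(1))\sqrt\lambda+2+O(\sqrt{\varepsilon_0}).$$
This is negative for small $\varepsilon_0$. The first assertion, with $\min\{\varepsilon,\varepsilon_0\}$, covers the remaining overlaps. □

## C PROOF OF THE LOWER BOUNDS

### C.1 Parameters

It suffices to work along subsequences on which $\lambda$ converges in $(2,\infty]$. Let $k=\lfloor r\theta_*n\rfloor$, $\theta=\lim k/n$ and $\kappa=\lim\rho k/(tn)$. Then
$$0\le\theta<1,\qquad0<\kappa<\|\mathbf g\|,\qquad\kappa\ge\sqrt2\,\theta,\qquad k=\Omega(tn).$$
For $\mathbf c\in\mathbb R^3$, put
$$h_0=\kappa-(1-\theta)c_3,\qquad h_1=(1-\theta)c_1+\theta c_2,\qquad h_2=\kappa+(1-\theta)c_2 .$$
In the gradient that we construct, a mismatched vertex scores $h_1$ at its current partner and $h_0$ at its true partner. A correctly matched vertex scores $h_2$. We choose $\mathbf c$ so that
$$\|\mathbf c\|<1,\qquad 7\delta:=\min\{h_1-h_0,\ h_1-\sqrt2,\ h_2-\sqrt2\}>0, \tag{8}$$
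and so that
$$V_0:=\theta h_2+(1-\theta)h_1=\kappa\theta+(1-\theta)\langle\mathbf v,\mathbf c\rangle\ge\lim\mathcal E_\lambda(r\theta_*)-\varepsilon/2 .$$

To see that this is possible, start from the maximizer $\mathbf c^*$ in (3). We have $h_1(\mathbf v)=4>\sqrt2\|\mathbf v\|$ and $h_1(\mathbf g)=4-2\theta>\sqrt2\|\mathbf g\|$. The triangle inequality gives $h_1(\mathbf c^*)>\sqrt2$.

If $\mathbf c^*=\mathbf v/\|\mathbf v\|$, then $c_2^*>\sqrt2$, so $h_2>\sqrt2$. Otherwise $h_2\ge\kappa=\langle\mathbf g,\mathbf c^*\rangle\ge h_1>\sqrt2$. Finally, $h_1-h_0=\langle\mathbf g,\mathbf c\rangle-\kappa$. Moving $\mathbf c^*$ slightly towards a strictly feasible point of (3) therefore gives (8).

Fix a small $\eta>0$. Constants in $O(\eta)$ and $O(\sqrt\eta)$ do not depend on $\eta$, while other constants may. Partition $[n]=F\cup H\cup U$ with $|F|=k$ and $|H|=\lfloor\eta n\rfloor$.

We consider permutations $\pi$ that fix $F$ pointwise, act as a single cycle $\sigma$ on $H$, and act as a single cycle on $U$. In particular, $\pi$ has no 2-cycles. Let $P$ be its matrix and $G=aPb/(tn)$. For any permutation $\tau$, define
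$$d(\tau)=\#\{i:\tau(i)\ne\pi(i)\},\qquad\Delta_G(\tau)=\sum_i\big(G_{i\tau(i)}-G_{i\pi(i)}\big).$$

### C.2 An Approximately Stable Permutation

**Proposition 2.** *For any standard array and any fixed $\sigma$, there is a random $\pi$ of the above type, defined using the array and additional randomness, such that with high probability*
$$\max_{i,l}|G_{il}|\le K,\qquad\Delta_G(\tau)\le-6\delta\,d(\tau)+o(n)\ \ \forall\tau,\qquad\frac1n\sum_iG_{i\pi(i)}=V_0+O(\eta), \tag{9}$$
*where $K$ is a constant. The estimates are uniform in $\sigma$.*

*Proof.* For a set $M$ of non-loop arcs inside $U$, define $T[M]$ to have coefficient

- $c_1$ on pairs within $M$;
- $h_1/(1-\theta)$ between $M$ and $\sigma$;
- $c_2$ between $M$ and the loops of $F$;
- $-c_3$ between $M$ and the other loops.

Let $T_\pi=T[\pi|_U]$, with coefficients $f_{xy}$. Let $\mathbb P$ be the law of the array, and let $\mathbb Q_\pi$ have density $L_\pi=e^{tT_\pi}/\mathbb Ee^{tT_\pi}$. By Lemma 1, for any form $S$ and fixed $z$,
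$$\log\mathbb E_{\mathbb Q_\pi}e^{ztS}=zt^2\Gamma(T_\pi,S)+\tfrac12z^2t^2\Gamma(S)+o(n). \tag{10}$$
Fix $\varepsilon_1>0$ and any family of $e^{O(n)}$ forms with $\Gamma(S)=O(n^2)$. Taking $|z|$ small shows that all of them satisfy
$$|S-t\,\Gamma(T_\pi,S)|\le\varepsilon_1tn^2, \tag{11}$$
except with $\mathbb Q_\pi$-probability $e^{-\Omega(n\log n)}$.

**Step 1: (9) holds under $\mathbb Q_\pi$.** Under $\mathbb P$, for fixed $\pi$, McDiarmid's inequality and $\rho k=O(tn)$ give $\max|G_{il}|=O(1)$. The first assertion of Lemma 3 transfers this to $\mathbb Q_\pi$.

For a partial permutation $W$, we have $\sum_{x\in W}G_x=\beta(W,P)/(tn)$. The centering in (11) corresponds to replacing $G_x$ by
$$\kappa\,\mathbf 1\{x\text{ is a loop}\}+\frac1n\sum_{y\in\pi}\big(f_{xy}+\rho^2f_{x^\top y^\top}\big)+o(1).$$
A transposed term can be nonzero only if $y$ is a loop, so these terms contribute $O(\rho^2k/n)=o(1)$. Up to $O(\eta)$, the displayed quantity is $h_1$ on the non-loop arcs of $\pi$, $h_2$ on the loops of $F$, and $h_0$ on the other loops. It is $o(1)$ elsewhere.

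There are $e^{O(n)}$ sets $W$ contained in $\pi\cup\pi^\top\cup\{\text{loops}\}$. By (11), these values describe all the corresponding sums up to $o(n)$.

If $W$ avoids those arcs, its form has $\Gamma\le|W|(n+\rho^2k)$. There are at most $2^nn^u$ such sets of size $u$. Using (10) with $z=\sqrt2$ and a union bound gives
$$\sum_{x\in W}G_x\le\sqrt2\,|W|+o(n)$$
for all of them. Split the arcs of $\tau\setminus\pi$ and $\pi\setminus\tau$ into these classes. For small $\eta$, (8) yields (9).

**Step 2: the planted permutation is hidden.** Let $\mathbb Q$ be the average of $\mathbb Q_\pi$ over all cycles on $U$, and let $L$ be its density. We show that $\mathrm{KL}(\mathbb Q\|\mathbb P)=o(n\log n)$.

Fix $\pi$. Let $\Omega$ be the event that (11) holds for every $T[M]$ with $M\subset\pi|_U\cup(\pi|_U)^\top$. For another permutation $\tilde\pi$ in the average, put
$$M=\tilde\pi|_U\cap(\pi\cup\pi^\top),\qquad S=T_{\tilde\pi}-T[M].$$
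Every term of $S$ contains a non-loop arc outside $\pi\cup\pi^\top$. Hence $S$ is $\Gamma$-orthogonal to both $T_\pi$ and $T[M]$. Lemma 1 and (10) give
$$\log\mathbb E_{\mathbb Q_\pi}[L_{\tilde\pi}\mathbf 1_\Omega]\le t^2\Big(\Gamma(T_\pi,T[M])-\tfrac12\Gamma(T[M])\Big)+2\varepsilon_1n\log n .$$

Let $\bar M=\pi\cap(M\cup M^\top)$. Then $|\bar M|\le|M|$ and $\Gamma(T_\pi,T[M])=\Gamma(T[\bar M],T[M])$. By positive semidefiniteness, the first term on the right is at most
$$\tfrac12t^2\Gamma(T[\bar M])\le\big(\|\mathbf c\|^2+O(\eta)\big)|\bar M|\log n\le|M|\log n .$$
A uniform cycle on $U$ contains a given $M$ with probability at most $n^{-|M|}e^{O(n)}$, and there are at most $4^n$ sets $M$. Thus $\mathbb E_{\mathbb Q_\pi}[L\mathbf 1_\Omega]\le n^{3\varepsilon_1n}$.

Since $\log L=O(tn^2)$ everywhere, Jensen's inequality gives $\mathbb E_{\mathbb Q_\pi}\log L\le3\varepsilon_1n\log n+O(1)$. Average over $\pi$ and let $\varepsilon_1\to0$.

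**Step 3: removing the planting.** Draw $\pi$ uniformly and draw an array from $\mathbb Q_\pi$. This array has law $\mathbb Q$. Couple it to an array of law $\mathbb P$ by Lemma 3. With high probability, $\max_iN_i=O(tn)$ and $\sum_iN_i=o(tn^2)$. Each entry of $G$ changes by $O(1)$, and every sum along a permutation changes by $o(n)$. Hence (9) persists. □

### C.3 Repairing the Unstable Vertices

**Proposition 3.** *For $\mathcal G(n,q,s)$, with high probability there is a permutation $\pi$ with exactly $k$ fixed points such that*
$$\Delta_G(\tau)\le-\delta\,d(\tau)+o(tn)\ \ \forall\tau,\qquad\mathcal V(P)=V_0+O(\sqrt\eta). \tag{12}$$

*Proof.* **Step 1: reserving edges.** Reserve each vertex pair independently with probability $\eta$. Let $R$ be the indicator matrix, with $R_{ii}=0$. Let $a^\circ,b^\circ$ be $a,b$ with the reserved entries set to zero, and let $\omega=(R,a^\circ,b^\circ)$.

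Choose the cycle $\sigma$ uniformly, **independently of $\omega$**. Apply Proposition 2 to the standard array $(a^\circ,b^\circ)/\sqrt{1-\eta}$. Then $G^\circ=a^\circ Pb^\circ/(tn)$ satisfies (9) with $5\delta$ in place of $6\delta$.

The quantity $\Delta_{G^\circ}(\tau)$ is additive over the cycles of $\pi^{-1}\tau$. Call a cycle cheap if its contribution exceeds $-4\delta$ times its length. Let $\mathcal D$ be the vertex set of a maximal family of disjoint nontrivial cheap cycles. Applying (9) to their product gives $|\mathcal D|\le\varepsilon_nn$ with high probability, for some deterministic $\varepsilon_n\to0$. If this bound fails, redefine $\mathcal D=\varnothing$.

Deleting one vertex from a cycle changes its contribution by at most $4K$. Deleting all its vertices in $\mathcal D$ leaves a cycle that is trivial or not cheap. So, with $K'=4K+8\delta$, with high probability
$$\Delta_{G^\circ}(\tau)\le\sum_{i:\tau(i)\ne\pi(i)}\big(K'\mathbf 1\{i\in\mathcal D\}-4\delta\big)\qquad\forall\tau. \tag{13}$$

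**Step 2: planting a correction.** With $K_1=K'/(\eta^2(1-\eta))$, define
$$\Theta_{\pi(i)\pi(j)}=K_1t\,\mathbf 1\{i\in\mathcal D,\ j\in H\}\,R_{\pi(i)\pi(j)}\,a^\circ_{ij},\qquad\vartheta=\Theta+\Theta^\top.$$
Fill each reserved pair $\{i,j\}$ independently, using the law with density $1+\vartheta_{ij}b_{ij}$ relative to the original one. Call the completed array $(a',b')$, and let $G'=a'Pb'/(tn)$. We claim that, with high probability, for all $i,l$,
$$G'_{il}=G^\circ_{il}+K'\mathbf 1\{i\in\mathcal D,\ l=\pi(i)\}+O(\sqrt\eta). \tag{14}$$

With high probability, each vertex lies in at most $2\eta n$ reserved pairs, of which at most $2\eta k$ lead to $F$. By McDiarmid's inequality, all entries of $G'$ are within $O(\sqrt\eta)$ of their means given $(\omega,\pi,\mathcal D)$. These means are the entries of
$$\frac{(a^\circ+\rho\vartheta)P(b^\circ+\vartheta)}{tn},$$
apart from terms $a'_{ij}b'_{\pi(j)l}$ whose factors use the same pair. With at most one exception per entry, such terms have $i=l$ and $j\in F$. Their total mean over reserved pairs is $O(\eta\rho k)+O(t|\mathcal D|)$, which is absorbed in (14).

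Each column of $\Theta$ has $\ell_1$-norm $O(t|\mathcal D|)=o(tn)$. The entries of $\Theta P\Theta^\top$ are $O(t^2n)=o(tn)$. Thus only $a^\circ P\Theta^\top$ and $\Theta Pb^\circ$ remain. Their $(i,l)$ entries are $K_1t\,\mathbf 1\{i'\in\mathcal D\}$ times, respectively,
$$\sum_{j\in H}a^\circ_{ij}a^\circ_{i'j}R_{l\sigma(j)}\quad(i'=\pi^{-1}(l)),\qquad\sum_{j\in H}a^\circ_{i'j}R_{i\sigma(j)}b^\circ_{\sigma^2(j)l}\quad(i'=\pi^{-1}(i)).$$
Recall that $\sigma$ is independent of $\omega$, and that $\sigma$ and $\sigma^2$ have no fixed points in $H$. McDiarmid's inequality and a union bound over all triples $(i,i',l)$ show that the first sum is $\eta^2(1-\eta)n\,\mathbf 1\{i=i'\}+o(n)$ and the second is $o(n)$. This proves (14).

For small $\eta$, (13) and (14) give
$$\Delta_{G'}(\tau)\le-3\delta\,d(\tau)\qquad\forall\tau. \tag{15}$$

**Step 3: the correction is hidden.** Given $\omega$, the filled entries have a law $\mathbb Q_\omega$ with density
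$$L=\mathbb E\Big[\prod_{i<j}(1+\vartheta_{ij}b_{ij})\,\Big|\,\omega\Big]$$
relative to their original product law $\mathbb P_\omega$. The expectation is over $(\pi,\mathcal D)$. Let $(\tilde\pi,\tilde{\mathcal D})$ be a conditionally independent copy. Then
$$\mathrm{KL}(\mathbb Q_\omega\|\mathbb P_\omega)\le\log\mathbb E_{\mathbb P_\omega}L^2\le\log\mathbb E\big[\exp\big(\langle\Theta,\tilde\Theta\rangle+\langle\Theta,\tilde\Theta^\top\rangle\big)\,\big|\,\omega\big].$$
Each of these two inner products is $K_1^2t^2$ times a sum
$$\sum_{l\in V_1,\ j\in V_2}R_{lj}\,a^\circ_{\pi^{-1}(l)\pi^{-1}(j)}\,a^\circ_{\tilde\pi^{-1}(l)\tilde\pi^{-1}(j)},\qquad|V_1|\le\varepsilon_nn,\quad V_2\subset H. \tag{16}$$

Let $u=\#\{j\in H:\sigma^{-1}(j)=\tilde\sigma^{-1}(j)\}$. For deterministic $\pi,\tilde\pi,V_1,V_2$, a summand of (16) has mean zero unless its two $a^\circ$ factors use the same pair. This happens for at most $|V_1|(u+1)$ summands. Each vertex pair affects at most six summands. Apply McDiarmid's inequality and a union bound over $e^{O(n\log n)}$ choices. With high probability over $\omega$, every sum (16) is at most
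$$C\varepsilon_nn(u+1)+C\sqrt{\varepsilon_nn^3\log n}.$$

Given $\omega$, the cycles $\sigma,\tilde\sigma$ are still independent and uniform. A uniform cycle has density at most $n$ relative to a uniform permutation, whose number of fixed points has all factorial moments at most one. Hence $\mathbb Ee^{zu}\le n\exp(e^z)$ for $z\ge0$. Taking $z=O(\varepsilon_n\log n)$,
$$\mathrm{KL}(\mathbb Q_\omega\|\mathbb P_\omega)\le n^{o(1)}+C\sqrt{\varepsilon_nn}\,\log^{3/2}n=o(tn\log n).$$

**Step 4: removing the correction.** Since $\vartheta_{ij}=O(t)$, Lemma 3 applies conditionally on $\omega$. It replaces the filled entries by entries of law $\mathbb P_\omega$. The resulting graphs have exactly the law $\mathcal G(n,q,s)$.

With high probability, all $N_i$ are $O(tn)$, and all but $o(tn)$ of them are at most $\varepsilon_2tn$, for any fixed $\varepsilon_2>0$. The change in $\Delta(\tau)$ is at most
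$$\frac{C}{tn}\sum_{i:\tau(i)\ne\pi(i)}\big(N_i+N_{\pi(i)}\big)\le2C\varepsilon_2\,d(\tau)+o(tn).$$
With (15) and small $\varepsilon_2$, this gives the first part of (12). The second follows from (9), (14) and the same bounds on $N_i$. □

### C.4 The Trap

**Proof of Theorems 1(b) and 2(b).** Take $P$ from Proposition 3, with $\eta$ so small that $\mathcal V(P)\ge V_0-\varepsilon/4$. Put $d(X)=n-\langle X,P\rangle$ and
$$\mathcal U=\{X\in\mathcal B_n:d(X)\le\varepsilon_3k\},$$
where $0<\varepsilon_3<\varepsilon/2$ is small. The matrix $X-P$ is a difference of two doubly substochastic matrices of mass $d(X)$. In particular, $|\operatorname{Tr}X-k|\le d(X)$, so $\mathcal U$ has the required overlaps.

Let $X\in\mathcal U$ and let $X'\in\mathcal B_n$ satisfy $d(X')\ge\varepsilon_3k$. Average (12) over a Birkhoff decomposition of $X'$, and apply Lemma 2(ii) to $\beta(X-P,X'-P)$. Since $k=\Omega(tn)$,
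$$\frac{\beta(X,X'-P)}{tn}\le\big(-\delta+\kappa\varepsilon_3+C\sqrt{\varepsilon_3}+o(1)\big)\,d(X')<0 .$$
Thus every maximizer of $\beta(X,\cdot)$ over $\mathcal B_n$ has $d<\varepsilon_3k$. By convexity, no step (2) leaves $\mathcal U$.

Let $\widehat X$ maximize $\mathcal Z$ on $\mathcal U$, and let $X'$ maximize $\beta(\widehat X,\cdot)$ on $\mathcal B_n$. Since $X'\in\mathcal U$, first-order optimality gives $\beta(\widehat X,X'-\widehat X)\le0$. So $\widehat X$ is itself a maximizer of $\beta(\widehat X,\cdot)$, and $d(\widehat X)<\varepsilon_3k$. Hence $\mathcal U$ contains a neighborhood of $\widehat X$ in $\mathcal B_n$, and $\widehat X$ is a local maximum. Finally, $\mathcal V(\widehat X)\ge\mathcal V(P)\ge\mathcal E_\lambda(r\theta_*)-\varepsilon$. □

## D PROOF OF COROLLARY 1

The function $\kappa\theta+(1-\theta)e(\theta,\kappa)$ is uniformly continuous on its compact domain. Theorems 1 and 2, applied on a fine finite grid of values of $r$, show that the highest value of a wrong stationary point is $\mathcal E_\lambda^*+o(1)$.

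By Lemma 2(i), $\mathcal V(I)=\sqrt\lambda+o(1)$. Since $e\le2\sqrt{1+\theta}\le2(1+\theta)$,
$$\sqrt\lambda-\mathcal E^*_\lambda\ge(\sqrt\lambda-2)(1-\theta_*^2),$$
which is bounded away from zero. The gap formula follows from $q(1-q)tn^2\sqrt\lambda=\gamma n^2$.

For any $\mathbf c$ feasible in (3), with $\mathbf w=\theta\mathbf g+(1-\theta)\mathbf v$,
$$\kappa\theta+(1-\theta)\langle\mathbf v,\mathbf c\rangle\le\langle\mathbf w,\mathbf c\rangle\le\|\mathbf w\|=\sqrt{4+4\theta-6\theta^2}\le\sqrt{14/3}.$$
Thus $\mathcal E_\lambda^*\le\sqrt{14/3}$. Equality holds for $\theta=1/3$, $\mathbf c=\mathbf w/\|\mathbf w\|$ and $\kappa=\langle\mathbf g,\mathbf c\rangle=\frac{38}{9}\sqrt{3/14}$. This corresponds to $\lambda=\kappa^2/\theta^2=722/21$. □
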